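\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage[shortlabels]{enumitem}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\conv}{conv}
\newcommand{\C}{\mathfrak C}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\eps}{\varepsilon}

\title{Counting, Listing, and Learning Halfspaces\\ in All Graph Convexities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A graph convexity is a convexity on the vertices of a graph whose convex sets are connected. The main example is geodesic convexity, for which finding a halfspace consistent with a sample is NP-hard. By a theorem of Duchet and Meyniel, the halfspaces of a graph convexity have VC-dimension $O(h)$, where $h$ is the Hadwiger number of the graph. This is tight, and it leads to learning algorithms that run in time $n^{O(h)}$.

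We remove $h$ from the exponent. Every graph convexity has at most $2^{\poly(h)}n^5$ halfspaces, and they induce at most $2^{\poly(h)}m^8$ labelings of any $m$ vertices. They can be listed in time $2^{\poly(h)}\poly(n)$ whenever convex hulls are efficiently computable. For geodesic convexity with arbitrary edge lengths we prove the same for partitions into $k$ convex classes, with an exponent of the optimal order $k^2$. As a consequence, halfspace separation and empirical risk minimization are fixed-parameter tractable in $h$, and halfspaces can be learned online with $\poly(h)+5\log n$ mistakes.
\end{abstract}

\section{Introduction}

We consider node classification on a known graph when every class is assumed to be convex. Let $G=(V,E)$ be a connected graph with $n$ vertices and positive edge lengths. A set of vertices is \emph{geodesically convex} if it contains all shortest paths between its elements. Using induced paths in place of shortest paths gives \emph{monophonic} convexity. Both are \emph{graph convexities}: intersection-closed families of connected vertex sets. A \emph{halfspace} is a convex set whose complement is convex.

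Monophonic halfspaces are by now well understood. \citet{BCET25}, extending \citet{BET24}, show that they can be listed in time $2^d\poly(n)$, where $d$ is their VC-dimension, and they obtain efficient algorithms for many learning problems. Thus there are far fewer monophonic halfspaces than the $n^d$ allowed by the Sauer--Shelah lemma. The proofs depend on properties of induced paths: the boundary of a monophonic halfspace is a clique, and convexity reduces to 2-SAT. Geodesic convexity, which is the notion most used in learning \citep{TG21,TG22,SHW23,STAVO25}, has neither property, and its halfspace separation problem is NP-complete \citep{SHW23}.

For general graph convexities the known guarantees are in terms of the \emph{Hadwiger number} $h$, the order of a largest clique minor of $G$. The Radon number of a graph convexity is $O(h)$ \citep{DM83}, and hence so is the VC-dimension of its halfspaces. Conversely, every graph has edge lengths for which geodesic halfspaces shatter $h$ vertices. So the worst-case VC-dimension on a given graph is $\Theta(h)$, and the resulting bound on the number of halfspaces is $n^{O(h)}$.

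We show that the gap between the VC-dimension and the exponent, found for induced paths, is a general phenomenon. In every graph convexity, the number of halfspaces is at most a function of $h$ times a fixed polynomial in $n$.

\subsection{Contributions}

Throughout, $\poly$ denotes a polynomial with absolute coefficients, and logarithms are binary.

\begin{description}[leftmargin=0in,itemsep=2pt]
\item[An absolute exponent for all graph convexities] (Section~\ref{sec:listing}).
Every graph convexity has at most $2^{\poly(h)}n^5$ halfspaces. They have at most $2^{\poly(h)}m^8$ traces on any $m$ vertices, and they can be listed in time $2^{\poly(h)}\poly(n)$; see Theorem~\ref{thm:main}. In particular, their \emph{VC-density} (the growth exponent of the number of traces) is at most $8$ on every class of graphs that excludes a minor, whichever minor is excluded. On every other class, suitable edge lengths make the VC-dimension unbounded.

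\item[Convex partitions with many classes] (Section~\ref{sec:listing}).
For any edge lengths, there are at most $2^{\poly(h,k)}n^{3k^2}$ partitions into $k$ geodesically convex classes. They can be listed within this bound times $\poly(n)$; see Theorem~\ref{thm:partitions}. No exponent smaller than $\binom k2$ is possible. The algorithm is deterministic and does not need to know $h$.

\item[Universality of geodesic halfspaces] (Section~\ref{sec:universal}).
Given any graph convexity on $G$, one can compute edge lengths on the same graph under which all of its halfspaces are geodesic halfspaces; see Theorem~\ref{thm:universal}.

\item[A decomposition theorem] (Sections~\ref{sec:chains} and~\ref{sec:structure}).
The counting bounds combine two structural facts. First, if the boundary between two classes can move independently along four long stretches of shortest paths, then $G$ has a large clique minor. This bounds the number of ways to color a few shortest paths (Theorem~\ref{thm:chains}). Second, once a few well-chosen shortest paths are colored, the remaining vertices split into small sets whose numbers of colorings \emph{add} rather than multiply (Theorem~\ref{thm:decomposition}).

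\item[Learning algorithms] (Sections~\ref{sec:supervised} and~\ref{sec:online}).
Halfspace separation, empirical risk minimization (ERM), and proper agnostic learning are fixed-parameter tractable in $h$; see Theorem~\ref{thm:erm}. In online learning, $\poly(h)+5\log n$ mistakes suffice; see Theorem~\ref{thm:online}. Both results have versions for $k$ geodesically convex classes.
\end{description}

\subsection{Discussion and related work}

Partitioning a graph into $k$ nonempty geodesically convex sets is NP-complete for each $k\ge2$ \citep{ADDS11}. On unweighted graphs, halfspaces can be listed in polynomial time if the graph is planar or bipartite \citep{GM17}, and the bipartite case extends to fixed $k$ \citep{GMSS16}. \citet{Nair26} solves halfspace separation in polynomial time on weakly bridged graphs, pseudo-modular graphs, and matroid basis graphs. \citet{COS26} show that it is fixed-parameter tractable in cliquewidth plus cycle-basis length. That parameter is incomparable with $h$. Since $h$ is at most the treewidth plus one, our results give fixed-parameter tractability in the treewidth alone, for all edge lengths.

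The closest earlier approach lists halfspaces in time whose exponent is the Radon number or the VC-dimension; see \citet[Section~8.2]{Chepoi24}. Together with \citet{DM83} it gives time $n^{O(h)}$. Our improvement cannot be derived from a bound on the Radon number, since there are weighted graphs with Radon number $O(d)$ and $(2n/d)^d$ halfspaces (Proposition~\ref{prop:lower}). For online learning, the VC-dimension gives the mistake bound $O(h\log n)$ \citep{TG22,STAVO25}. In the easier self-directed model, \citet{STAVO25} achieve $3(h+1)^4\ln n$ mistakes in polynomial time. In our bound the coefficient of $\log n$ does not depend on $h$.

We adapt several known techniques. Lemma~\ref{lem:minor} is a form of the passage from almost-embeddings to minors \citep{BLR10,KL24}. The number four in Lemma~\ref{lem:four} reflects the fact that graphs with four-track layouts contain all clique minors \citep{DW05}. The recursion in Lemma~\ref{lem:mt} follows \citet{MT04} and \citet{KM07}. Lemma~\ref{lem:separator} runs the separator algorithm of \citet{PRS94}, which builds on \citet{AST90}, with shortest paths in place of edges. Lemma~\ref{lem:essential} is the linear-algebra argument of \citet{FP83} over a larger alphabet, and the sets it produces are shattered in the sense of \citet{DS14}.

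We have not optimized the polynomials in $h$, and their degrees are large. We also do not determine the best exponent for traces of halfspaces: it lies between $2$ and $8$. For $k\ge3$ our theorem covers geodesic convexity, and we leave open its extension to all graph convexities.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Graphs.}
The graph $G=(V,E)$ is finite, simple, undirected, and connected, with $n=|V|\ge2$. It has a $K_N$ \emph{minor} if it contains $N$ disjoint connected vertex sets that are pairwise adjacent. The largest such $N$ is $h$. Edge lengths are positive. For algorithms they are rational, and we omit from running times the polynomial cost of computing all distances once. For each pair $x,y\in V$ we fix one shortest path $P_{xy}=P_{yx}$ between them, with $P_{xx}=\{x\}$. A \emph{chain} is a subset of one of these paths, ordered along the path. In particular, each single vertex is a chain.

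\paragraph{Convexity spaces.}
A \emph{graph convexity} on $G$ is a family $\C\subseteq 2^V$ that contains $\varnothing$ and $V$, is closed under intersection, and whose nonempty members induce connected subgraphs. Its members are called \emph{convex}. The \emph{hull} $\conv(A)$ is the smallest convex set containing $A$. We write $\cH(\C)$ for the set of halfspaces. We call $\C$ \emph{efficient} if hulls can be computed in polynomial time. Geodesic convexity is an efficient graph convexity.

\paragraph{Colorings.}
Fix $k\ge2$ and edge lengths on $G$. A \emph{coloring} of $Y\subseteq V$ is a map $\sigma:Y\to[k]$. It is \emph{admissible} if the geodesic hulls of its color classes are pairwise disjoint. Let $\cA(Y)$ be the set of admissible colorings of $Y$. The members of $\cH_k=\cA(V)$ are the \emph{convex $k$-partitions}; their classes are convex and may be empty. For a family $\cF$ of colorings, $\cF|_S$ is the set of their restrictions to $S$. The following facts are immediate.
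\begin{enumerate}[({A}1),itemsep=0pt]
\item Admissibility is preserved by restriction and can be tested in polynomial time.
\item If $\sigma\in\cA(Y)$ and $z\in Y$ lies on a shortest path between $x,y\in Y$ with $\sigma(x)=\sigma(y)$, then $\sigma(z)=\sigma(x)$.
\item On a chain, the classes of an admissible coloring are intervals. The coloring is therefore determined by the first vertex of each class, and a chain with $M$ vertices has at most $(M+1)^k$ admissible colorings.
\end{enumerate}

\paragraph{Hypothesis spaces.}
Let $\cF$ be a family of colorings of a finite set $W$. A set $S\subseteq W$ is \emph{Natarajan-shattered} if one can assign two distinct colors to each $x\in S$ so that all $2^{|S|}$ resulting colorings belong to $\cF|_S$. If every such set has size at most $\nu$ and $W\ne\varnothing$, then
\begin{equation}\label{eq:natarajan}
|\cF|\le (k^2|W|)^{\nu};
\end{equation}
see \citet{Natarajan89} or \citet[Lemma~29.4]{SB14}.

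We also need a second notion of shattering. A \emph{line} in $[k]^S$ is a set of $k$ colorings that agree outside one element of $S$. We call $S\subseteq W$ \emph{essential} for $\cF$ if there is a nonzero function $\mu:[k]^S\to\mathbb R$ that is supported on $\cF|_S$ and sums to zero on every line.

\begin{lemma}\label{lem:essential}
Let $\cF$ be a family of colorings of $W$.
\begin{enumerate}[(1),itemsep=0pt]
\item Every subset of an essential set is essential.
\item If $S$ is essential, then $|\cF|_S|\ge2^{|S|}$, and for each color $\alpha$ some member of $\cF|_S$ does not use $\alpha$.
\item If every essential set is contained in one of $W_1,\dots,W_q\subseteq W$, then $|\cF|\le\sum_{i}|\cF|_{W_i}|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mu$ witness that $S$ is essential. Fixing the colors of some elements of $S$ gives a \emph{slice} of $\mu$, which again sums to zero on every line. A slice through a point of the support is nonzero. This proves (1).

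Every line that meets the support of $\mu$ meets it at least twice. So for any $x\in S$, at least two of the slices obtained by fixing the color of $x$ are nonzero. By induction the support has at least $2^{|S|}$ elements. Now take a point of the support that uses $\alpha$ as few times as possible. If it gave color $\alpha$ to some $x$, the line through it in direction $x$ would contain a point of the support using $\alpha$ fewer times. This proves (2).

For $\lambda:\cF\to\mathbb R$ and $S\subseteq W$, define the marginal $\lambda_S(\tau)=\sum_{\sigma\in\cF:\,\sigma|_S=\tau}\lambda(\sigma)$. If the inequality in (3) fails, then by counting dimensions some $\lambda\ne0$ has $\lambda_{W_i}=0$ for all $i$. Choose an inclusion-minimal $S$ with $\lambda_S\ne0$. By minimality $\lambda_S$ sums to zero on every line, so $S$ is essential. Then $S\subseteq W_i$ for some $i$, and $\lambda_S$ is a marginal of $\lambda_{W_i}=0$, a contradiction.
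\end{proof}

\section{Geodesic halfspaces are universal}\label{sec:universal}

We first show that, as far as halfspaces are concerned, it is enough to study geodesic convexity.

\begin{theorem}[Universality]\label{thm:universal}
For every graph convexity $\C$ on $G$ there are positive integer edge lengths under which every member of $\cH(\C)$ is a geodesic halfspace. If $\C$ is efficient, such lengths can be computed in polynomial time.
\end{theorem}

\begin{proof}
In this proof, hulls are taken in $\C$. Let $\cD$ be the polyhedral cone of all pseudometrics $d$ on $V$ such that
\begin{equation}\label{eq:tight}
d(x,z)+d(z,y)=d(x,y)
\end{equation}
whenever $z\in\conv\{x,y\}$. For $H\in\cH(\C)$, let $d_H(x,y)$ be $1$ if $H$ contains exactly one of $x,y$, and $0$ otherwise. Then $d_H\in\cD$. Indeed, if $x$ and $y$ are on opposite sides then \eqref{eq:tight} holds for every $z$, and if they are on the same side then that side contains $\conv\{x,y\}$.

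For each triple $(x,z,y)$, use linear programming to find a rational $d\in\cD$ with $d(x,z)+d(z,y)\ge d(x,y)+1$, if there is one. Add up these solutions and clear denominators. The result is an integer-valued $d^*\in\cD$ of polynomial bit size with the following property: a triple that satisfies \eqref{eq:tight} for $d^*$ satisfies it for every $d\in\cD$.

We claim that any two vertices $x,y$ are joined in $G$ by a walk of $d^*$-length $d^*(x,y)$. We use induction on $d^*(x,y)$. Since $\conv\{x,y\}$ is connected, it contains a path $Q$ from $x$ to $y$. Each $z\in Q$ satisfies $d^*(x,z)+d^*(z,y)=d^*(x,y)$. If $d^*(x,y)=0$, then $Q$ has $d^*$-length zero. Suppose that $d^*(x,y)>0$. If both summands are positive for some $z\in Q$, concatenate the walks given by induction. Otherwise $Q$ has an edge $zz'$ with $d^*(x,z)=d^*(z',y)=0$. Then use this edge together with walks of length zero from $x$ to $z$ and from $z'$ to $y$. This proves the claim.

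Give each edge $uv$ the length $n\,d^*(u,v)+1$. Paths have fewer than $n$ edges, so a shortest path from $x$ to $y$ also minimizes $d^*$-length. By the claim, its $d^*$-length is $d^*(x,y)$. Every vertex $z$ of this path therefore satisfies \eqref{eq:tight} for $d^*$, and hence for $d_H$. So if $x$ and $y$ are on the same side of $H$, then $z$ is on that side too.
\end{proof}

From now on, convexity is geodesic unless a convexity $\C$ is named.

\section{Colorings of few shortest paths}\label{sec:chains}

This section bounds the number of admissible colorings of a union of chains. We use the parameters
\[
K=\binom k2,\qquad N=h+1,\qquad t=2N^2+2,\qquad \nu=KN^2,\qquad r=4k^2\nu^2 .
\]

\begin{theorem}[Colorings of few chains]\label{thm:chains}
If $Z$ is a union of $p\ge1$ chains, each with at most $M\ge1$ vertices, then
\[
|\cA(Z)|\le 2^{\poly(h,k)}\,p^{r}M^{3K}.
\]
\end{theorem}

The exponent of $M$ does not depend on $h$ or $p$. The exponent of $p$ depends on $h$, but we will only need $p$ polylogarithmic in the number of vertices.

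\subsection{Independent ladders force clique minors}

Call two pairs of vertices \emph{separated} if their hulls are disjoint. This is the case when an admissible coloring gives one color to the first pair and another color to the second. If $xy$ and $x'y'$ are separated, then $P_{xy}$ and $P_{x'y'}$ are disjoint.

\begin{lemma}\label{lem:minor}
There is no graph $\Gamma$ with $V(\Gamma)\subseteq V$ that has both of the following properties.
\begin{enumerate}[(1),itemsep=0pt]
\item Every two vertex-disjoint edges of $\Gamma$ are separated.
\item $\Gamma$ has disjoint connected subgraphs $\Gamma_1,\dots,\Gamma_N$, each with at least one edge, and a matching $\{e_{ij}:i<j\}$ in which $e_{ij}$ joins $\Gamma_i$ to $\Gamma_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose $\Gamma$ exists. Let $B_i$ be the union of the paths $P_e$ over the edges $e$ of $\Gamma_i$. It is connected in $G$ and contains $V(\Gamma_i)$. By (1), the sets $B_i$ are pairwise disjoint, the paths $P_{e_{ij}}$ are pairwise disjoint, and $P_{e_{ij}}$ avoids $B_l$ for $l\notin\{i,j\}$. Each $P_{e_{ij}}$ has a subpath from $B_i$ to $B_j$ whose interior avoids both sets. Adding this interior to $B_i$, for all $i<j$, gives a $K_N$ minor of $G$. This contradicts $N>h$.
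\end{proof}

\begin{lemma}\label{lem:small}
Every essential set of a family of admissible colorings has at most $r$ elements.
\end{lemma}

\begin{proof}
A Natarajan-shattered set of size $\nu$ would contain $N^2$ vertices that are assigned the same two colors. The complete graph on them would have both properties in Lemma~\ref{lem:minor}, with the $\Gamma_i$ given by $N$ groups of $N$ vertices. So \eqref{eq:natarajan} applies with our value of $\nu$. By Lemma~\ref{lem:essential}(2), an essential set of size $x\ge1$ satisfies $2^x\le(k^2x)^\nu$. Hence $x\le\nu\log(k^2x)\le2\nu k\sqrt x$, which gives $x\le r$.
\end{proof}

A \emph{ladder} is a sequence $z_1,\dots,z_t$ of distinct vertices together with an ordered pair $(\alpha,\beta)$ of distinct colors. Its \emph{requests} are the conditions ``$\sigma(z_a)=\alpha$ and $\sigma(z_{a'})=\beta$'' for $1\le a<a'\le t$. A list of ladders is \emph{independent} in a family $\cF$ if, for every choice of one request from each ladder, some $\sigma\in\cF$ satisfies all the chosen requests. If a single ladder is independent in $\cF$, we say that $\cF$ \emph{realizes} it.

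\begin{lemma}\label{lem:four}
No family of admissible colorings has $3K+1$ independent ladders.
\end{lemma}

\begin{proof}
Otherwise, four independent ladders use the same two colors. Reversing the sequence of a ladder and swapping its colors does not change its requests. So we may assume that all four have the color pair $(\alpha,\beta)$. Write $u^i_0,\dots,u^i_{2N^2-1}$ for the vertices of the $i$-th ladder other than its first and last. Requests of the $i$-th ladder can force $u^i_x$ to take either color, so by independence $u^i_x$ lies on no other ladder. Hence these $8N^2$ vertices are distinct. Let $\Gamma$ be the graph on them with edges
\[
u^1_xu^2_x,\quad u^1_xu^3_x,\quad u^1_xu^4_x,\quad u^2_xu^3_{x+1},\quad u^3_xu^4_{x+N},\quad u^4_xu^2_{x+N^2},
\]
for all $x$ for which the indices are in range. We verify both properties in Lemma~\ref{lem:minor}.

Let $e,e'$ be disjoint edges. The edges between any two given ladders are translates of each other. So, after exchanging $e$ and $e'$ if needed, the end of $e$ precedes the end of $e'$ on every ladder that meets both. On such a ladder, choose the request formed by these two ends. On a ladder that meets only $e$, choose the request formed by the end of $e$ and the last vertex. On a ladder that meets only $e'$, choose the request formed by the first vertex and the end of $e'$. By independence, some admissible coloring gives color $\alpha$ to both ends of $e$ and color $\beta$ to both ends of $e'$. Thus $e$ and $e'$ are separated.

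For $0\le i,j<N$ and $l\in\{0,1\}$, let $S(i,j,l)$ be the star on $u^1_x,\dots,u^4_x$, where $x=i+Nj+N^2l$. Two stars are joined by an edge of $\Gamma$ whenever their triples differ by one in a single coordinate. For $0\le i<N$, let $\Gamma_i$ be induced by the stars $S(i,j,0)$ and $S(j,i,1)$ with $0\le j<N$. These subgraphs are disjoint. Each is connected, because $S(i,i,0)$ is joined to $S(i,i,1)$. For $i<j$, the edge between $S(i,j,0)$ and $S(i,j,1)$ joins $\Gamma_i$ to $\Gamma_j$, and these edges form a matching. This contradicts Lemma~\ref{lem:minor}.
\end{proof}

\subsection{Many colorings force independent ladders}

Let $R=k^{2k^2t}$ and $T=(R+1)^k$. By the standard bound on multicolor Ramsey numbers, every coloring of the pairs of an $R$-element set with $k^2$ colors has a monochromatic subset of size $t$.

\begin{lemma}\label{lem:one}
A family of more than $T$ admissible colorings of a chain realizes a ladder on that chain.
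\end{lemma}

\begin{proof}
Call two vertices equivalent if every member of the family gives them the same color, and keep one vertex from each equivalence class. Members of the family are determined by their restrictions to the kept vertices. By (A3), more than $R$ vertices are kept. For kept vertices $z<z'$, choose a member $\sigma$ with $\sigma(z)\ne\sigma(z')$, and label the pair with $(\sigma(z),\sigma(z'))$. There are $t$ vertices all of whose pairs have the same label. In chain order, they form a ladder realized by the family.
\end{proof}

For $d\ge0$, let $g_d(M)$ be the largest size of a family without $d+1$ independent ladders that consists of admissible colorings of a union of $r$ chains, each with at most $M$ vertices. The chains may overlap or coincide. Put
\[
w=r(k+1),\qquad b=2T^w,\qquad C=2rk^2\,b^{\,t+kw}.
\]
Note that $C=2^{\poly(h,k)}$.

\begin{lemma}\label{lem:mt}
For all $d\ge0$ and $M\ge1$, we have $g_d(M)\le C^{d+1}M^d$.
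\end{lemma}

\begin{proof}
We use induction on $d$ and then on $M$. Lemma~\ref{lem:one} gives $g_0(M)\le T^r\le C$. For $M<b$, (A3) gives $g_d(M)\le b^{kr}\le C$. Now let $d\ge1$ and $M\ge b$, and let $\cF$ be a family attaining $g_d(M)$.

Mark every $b$-th vertex of each chain. On each chain, the other vertices form maximal runs, which we call \emph{blocks}. There are at most $rM$ blocks, each with fewer than $b$ vertices. Let $\cF'$ be the restriction of $\cF$ to the marked vertices. It has no $d+1$ independent ladders, so $|\cF'|\le g_d(\lfloor M/b\rfloor)$.

Fix $\tau\in\cF'$ and consider its extensions in $\cF$. By (A2), a block between two marked vertices of the same color has that color in every extension. By (A3), each chain has at most $k-1$ blocks between marked vertices of different colors, and it has at most two end blocks. So the extensions of $\tau$ vary on at most $w$ blocks. Each block has at most $b^k$ admissible colorings, and therefore $\tau$ has at most $b^{kw}$ extensions.

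Call $\tau$ \emph{light} if its extensions induce at most $T$ colorings on each block, and \emph{heavy} otherwise. A light $\tau$ has at most $T^w$ extensions. If $\tau$ is heavy, then by Lemma~\ref{lem:one} its extensions realize a ladder contained in a block. There are at most $rM\,b^tk^2$ ladders contained in blocks. Fix one of them, $L$, and let $\cF'_L$ be the set of all $\tau\in\cF'$ whose extensions realize $L$.

Suppose that $\cF'_L$ has $d$ independent ladders. Given one request from each of them and one from $L$, first choose $\tau\in\cF'_L$ satisfying the former, and then an extension of $\tau$ satisfying the latter. This shows that $\cF$ has $d+1$ independent ladders, which is false. Hence $|\cF'_L|\le g_{d-1}(M)$.

Adding the extensions of light and heavy colorings, we obtain
\[
g_d(M)\le T^w g_d(\lfloor M/b\rfloor)+rk^2b^{\,t+kw}M\,g_{d-1}(M)
\le \frac{T^w}{b^d}\,C^{d+1}M^d+\frac C2\,C^{d}M^{d}\le C^{d+1}M^d .\qedhere
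\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chains}]
By Lemma~\ref{lem:small}, every essential set of $\cA(Z)$ lies in the union of $r$ of the $p$ chains, with repetitions allowed. There are at most $p^r$ such unions. By Lemmas~\ref{lem:four} and~\ref{lem:mt}, each has at most $g_{3K}(M)\le C^{3K+1}M^{3K}$ admissible colorings. Now apply Lemma~\ref{lem:essential}(3).
\end{proof}

\section{The structure of convex partitions}\label{sec:structure}

We now reduce an arbitrary vertex set to much smaller sets, at the cost of also coloring a few chains. Let
\[
s=(k-1)^2,\qquad \kappa=4s+2,\qquad \theta=2/\kappa^3 .
\]

\begin{theorem}[Decomposition]\label{thm:decomposition}
Let $U\subseteq V$ with $|U|=m\ge1/\theta$. In time $\kappa^{3s}\poly(n,k)$ one can compute
\begin{enumerate}[(1),itemsep=0pt]
\item a set $Z'$ of at most $m^2$ vertices that is a union of at most $20h^2\theta^{-4}\log m$ chains, and
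\item a nonempty list of at most $\kappa^{3s}$ sets $U_I\subseteq U$, each of size at most $m/\kappa^2$,
\end{enumerate}
with the following property. Whenever $Z'\subseteq Z\subseteq W\subseteq U\cup Z$ and $\cF\subseteq\cA(W)$,
\begin{equation}\label{eq:sum}
|\cF|\le\sum_I\bigl|\cF|_{W\cap(U_I\cup Z)}\bigr| .
\end{equation}
\end{theorem}

\subsection{Separators made of shortest paths}

The separator we need does not have to disconnect $G$. It only has to meet the fixed path $P_{xy}$ for each pair $x,y$ on opposite sides.

\begin{lemma}\label{lem:separator}
Let $U\subseteq V$ with $|U|=m\ge2$, and let $0<\eta\le1$. In polynomial time one can find a partition $U=L\sqcup X\sqcup L'$ and a set $\Pi$ of at most $5h^2\eta^{-1}\log m$ of the paths $P_{uv}$ such that
\begin{enumerate}[(1),itemsep=0pt]
\item $|L|,|L'|\le2m/3$ and $|X|\le\eta m$, and
\item for all $x\in L$ and $y\in L'$, the path $P_{xy}$ meets a path of $\Pi$.
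\end{enumerate}
\end{lemma}

\begin{proof}
Let $\rho=\lceil\eta^{-1}\log m\rceil$, so that $(1+\eta)^\rho\ge m$. We maintain a partition $U=L\sqcup X\sqcup L'$ and disjoint, connected, pairwise adjacent sets $B_1,\dots,B_j\subseteq V$. In particular $j\le h$. Let $B$ denote their union. The invariants are:
\begin{itemize}[itemsep=0pt]
\item $P_{xy}$ meets $B$ for all $x\in L$ and $y\in L'$;
\item $|X|\le\eta|L'|$;
\item each $B_i$ is covered by at most $h(2\rho+1)$ of the paths $P_{uv}$.
\end{itemize}
Initially $L=U$ and $j=0$. We repeat the following iteration while $|L|>2m/3$. Note that this condition implies $|L|\ge2$.

Call $B_i$ \emph{visible} if there are $x\in L$ and $y\in U$ such that the first vertex of $B$ on $P_{xy}$, starting from $x$, lies in $B_i$. Discard all sets that are not visible, and update $j$ and $B$. For $x\in L$ and $y\in U$, this does not change the first vertex of $B$ on $P_{xy}$. So the invariants still hold, and the remaining sets are still visible. Let $D$ be the graph on $L$ in which distinct $x,y$ are adjacent if $P_{xy}$ avoids $B$.

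\textbf{Case 1: $D$ is disconnected or has diameter greater than $2\rho$.} Then $D$ has two disjoint balls of radius $\rho$, and one of them has at most $|L|/2$ vertices. Since $(1+\eta)^\rho\ge m$, some ball $S$ with the same center and radius less than $\rho$ has at most $\eta|S|$ neighbors outside $S$. Move $S$ to $L'$ and these neighbors to $X$. No vertex left in $L$ is adjacent to $S$ in $D$, so the invariants are preserved.

\textbf{Case 2: $D$ is connected and has diameter at most $2\rho$.} Then $L\cap B=\varnothing$, since a vertex of $L\cap B$ would be isolated in $D$. Pick $x_0\in L$. For each $i\le j$, take $x_i\in L$ and $y_i\in U$ witnessing that $B_i$ is visible. Let $Q_i$ be the initial part of $P_{x_iy_i}$, from $x_i$ up to but excluding its first vertex in $B$. Let $B_{j+1}$ consist of $x_0$, the paths $Q_i$, and, for each $i$, the paths $P_e$ for the edges $e$ of one shortest path from $x_0$ to $x_i$ in $D$. This set is connected, disjoint from $B$, and adjacent to every $B_i$. Thus $j+1\le h$, and $B_{j+1}$ is covered by $1+j(2\rho+1)\le h(2\rho+1)$ paths. Add it to the collection.

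After Case 2 we have $x_0\in L\cap B_{j+1}$. In the next iteration $B_{j+1}$ is therefore visible, $x_0$ is isolated in $D$, and Case 1 applies. So $L$ shrinks at least once in every two iterations, and the procedure stops after at most $2m$ iterations.

Let $\ell>2m/3$ be the size of $L$ before the last iteration. At the end, $|L'|\le(m-\ell)+\ell/2\le2m/3$. Let $\Pi$ consist of the paths covering the sets $B_i$. Then $|\Pi|\le h^2(2\rho+1)\le5h^2\eta^{-1}\log m$.
\end{proof}

\subsection{Essential sets meet few parts}

\begin{lemma}\label{lem:cross}
Let $Z\subseteq W$, and let $\cF\subseteq\cA(W)$ be a family whose members all agree on $Z$. Suppose that $S$ is essential for $\cF$ and that $P_{xy}$ meets $Z$ for all distinct $x,y\in S$. Then $|S|\le s$.
\end{lemma}

\begin{proof}
For distinct $x,y\in S$, choose a vertex of $P_{xy}\cap Z$ and let $c_{xy}$ be its color. This color is the same for all members of $\cF$. By (A2), every $\sigma\in\cF$ satisfies
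\begin{equation}\label{eq:onecolor}
\sigma(x)=\sigma(y)\ \Longrightarrow\ \sigma(x)=c_{xy}.
\end{equation}
Suppose that $|S|>(k-1)^2$. By Lemma~\ref{lem:essential}(2), some member of $\cF$ uses at most $k-1$ colors on $S$. It gives the same color $\alpha$ to a set $S'\subseteq S$ of $k$ vertices. By \eqref{eq:onecolor}, $c_{xy}=\alpha$ for all distinct $x,y\in S'$. By \eqref{eq:onecolor} again, every member of $\cF$ uses each of the other $k-1$ colors at most once on $S'$. So every member of $\cF$ uses $\alpha$ on $S'$. But $S'$ is essential by Lemma~\ref{lem:essential}(1), and this contradicts Lemma~\ref{lem:essential}(2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decomposition}]
Start with the single part $U$ and proceed in rounds. In each round, apply Lemma~\ref{lem:separator} with $\eta=\theta^2/2$ to every part with more than $\theta m\ge1$ vertices. Replace that part by its two sides, and add the third set to a common set $X$. The number of rounds is at most $\lceil\log_{3/2}(1/\theta)\rceil\le2/\theta$. Each round splits at most $1/\theta$ parts and adds at most $\eta m$ vertices to $X$. Hence $|X|\le\theta m$, and the total number of paths is at most
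\[
\frac{2}{\theta^2}\cdot\frac{5h^2\log m}{\eta}=20h^2\theta^{-4}\log m .
\]
Next, while two parts have size at most $\theta m$, merge them. Afterwards every part has size at most $2\theta m$, and there are at most $1/\theta+1\le\kappa^3$ parts. Adding empty parts, write $U=X\sqcup U_1\sqcup\dots\sqcup U_q$ with $q=\kappa^3$.

For each pair $x,y$ in different sets $U_i$, the path $P_{xy}$ meets one of the paths we have collected. Put one common vertex in $Z'$. This gives (1). For each $I\subseteq[q]$ of size $s$, let $U_I=X\cup\bigcup_{i\in I}U_i$. There are at most $\kappa^{3s}$ such sets, and $|U_I|\le(2s+1)\theta m=m/\kappa^2$. This gives (2).

To prove \eqref{eq:sum}, partition $\cF$ according to the restriction to $Z$. Both sides of \eqref{eq:sum} are additive over this partition, so we may assume that all members of $\cF$ agree on $Z$. By Lemma~\ref{lem:essential}(1) and Lemma~\ref{lem:cross}, an essential set meets at most $s$ of the sets $U_i$. It is therefore contained in $W\cap(U_I\cup Z)$ for some $I$. Lemma~\ref{lem:essential}(3) completes the proof.
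\end{proof}

\section{Counting and listing}\label{sec:listing}

We can now prove the main results.

\begin{theorem}[Geodesic convex partitions]\label{thm:partitions}
Let $G$ have Hadwiger number $h$ and arbitrary positive edge lengths, and let $k\ge2$. Every set $Y$ of $m\ge1$ vertices satisfies
\begin{equation}\label{eq:main}
\bigl|\cH_k|_Y\bigr|\le 2^{\poly(h,k)}\;m^{(3(k-1)^2+1)/2}\;\min\{m^2,n\}^{3\binom k2}.
\end{equation}
In particular, $|\cH_k|_Y|\le2^{\poly(h,k)}m^{5k^2}$ and $|\cH_k|\le2^{\poly(h,k)}n^{3k^2}$. Moreover, $\cH_k$ can be listed in time $2^{\poly(h,k)}n^{3k^2+O(1)}$.
\end{theorem}

\begin{theorem}[Halfspaces of graph convexities]\label{thm:main}
Let $\C$ be any graph convexity on a graph with $n$ vertices and Hadwiger number $h$.
\begin{enumerate}[(1),itemsep=0pt]
\item There are at most $2^{\poly(h)}n^5$ halfspaces.
\item For every set $Y$ of $m\ge1$ vertices, $|\{H\cap Y:H\in\cH(\C)\}|\le2^{\poly(h)}m^8$.
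\item If $\C$ is efficient, then $\cH(\C)$ can be listed in time $2^{\poly(h)}\poly(n)$.
\end{enumerate}
\end{theorem}

\subsection{The listing algorithm}

Algorithm~\ref{alg:list} applies Theorem~\ref{thm:decomposition} recursively. Its second argument accumulates the chains found along the current branch of the recursion. We count the colorings of these chains only once, at the leaves.

\begin{algorithm}[h]
\caption{\textsc{List}$(U,Z)$}\label{alg:list}
\DontPrintSemicolon
\KwIn{two sets $U,Z\subseteq V$}
\KwOut{a family $\cL$ with $\cH_k|_{U\cup Z}\subseteq\cL\subseteq\cA(U\cup Z)$}
\lIf{$|U|<1/\theta$}{\Return $\cA(U\cup Z)$}
compute $Z'$ and the sets $U_I$ by Theorem~\ref{thm:decomposition}, and let $Z^+=Z\cup Z'$\;
\lForEach{$I$}{$\cL_I=\textsc{List}(U_I,Z^+)$}
$\cG=\{\sigma\in\cA(U\cup Z^+):\sigma|_{U_I\cup Z^+}\in\cL_I\text{ for all }I\}$\;
\Return $\cG|_{U\cup Z}$\;
\end{algorithm}

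\begin{proof}[Proof of Theorem~\ref{thm:partitions}]
We may assume that $m\ge2$. Run $\textsc{List}(Y,\varnothing)$.

\textbf{Correctness.} By induction, the restriction of any convex $k$-partition to $U\cup Z^+$ belongs to $\cG$. Together with (A1), this shows that each call meets its output specification. So the initial call returns a superset of $\cH_k|_Y$, and for $Y=V$ it returns exactly $\cH_k$.

\textbf{The recursion tree.} A call at depth $j$ has $|U|\le m/\kappa^{2j}$. A call that is not a leaf has $|U|\ge1/\theta\ge\kappa^2$. Hence the depth $J$ of the tree satisfies $\kappa^{2J}\le m$. It follows that $J\le\log m$ and that there are at most $\kappa^{3sJ}\le m^{3s/2}$ leaves.

At a leaf, $U\cup Z$ is a union of at most
\[
1/\theta+20h^2\theta^{-4}J\log m\le21h^2\theta^{-4}\log^2m
\]
chains, each with at most $M=\min\{m^2,n\}$ vertices. Since $\log m\le4r\,m^{1/(4r)}$, we have $(\log m)^{2r}\le(4r)^{2r}m^{1/2}$. By Theorem~\ref{thm:chains}, every subset of $U\cup Z$ has at most
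\[
\Lambda=2^{\poly(h,k)}m^{1/2}M^{3K}
\]
admissible colorings.

\textbf{Counting.} At a call that is not a leaf, apply \eqref{eq:sum} to $\cG$, with $Z^+$ in the role of $Z$. This gives $|\cG|\le\sum_I|\cL_I|$. Define the \emph{load} of a call as $\Lambda$ times the number of leaves in its subtree. By induction, the size of the output of each call is at most its load. The load of the root is at most $m^{3s/2}\Lambda$, which proves \eqref{eq:main}.

\textbf{Running time.} At a leaf, compute $\cA(U\cup Z)$ by adding one vertex at a time, trying all $k$ colors and discarding colorings that are not admissible. Every intermediate list has at most $\Lambda$ members.

At any other call, take sets $Z^+=W_0\subset W_1\subset\dots\subset W_l=U\cup Z^+$ that grow by one vertex at a time. Let $\cG_j$ consist of those $\sigma\in\cA(W_j)$ that, for every $I$, agree with some member of $\cL_I$ on $W_j\cap(U_I\cup Z^+)$. Then $\cG_0=\bigcap_I\cL_I|_{Z^+}$ and $\cG_l=\cG$. Every member of $\cG_{j+1}$ extends a member of $\cG_j$, so we can compute $\cG_{j+1}$ by testing $k|\cG_j|$ candidates. By \eqref{eq:sum}, $|\cG_j|\le\sum_I|\cL_I|$ for every $j$.

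We sort the restricted lists to perform these tests. The time spent in one call is then at most its load times $\kappa^{3s}\poly(n,k)$. The loads at any one depth add up to at most the load of the root. Taking $Y=V$ gives the stated running time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Give $G$ the edge lengths of Theorem~\ref{thm:universal}. Then each $H\in\cH(\C)$ defines a member of $\cH_2$. For $k=2$, the right side of \eqref{eq:main} is $2^{\poly(h)}m^2\min\{m^2,n\}^3$, which proves (1) and (2). For (3), list $\cH_2$ and keep the partitions whose two classes belong to $\C$.
\end{proof}

\subsection{Lower bounds}

The following examples all use geodesic convexity. They show that the factor depending on $h$ must be exponential, that the exponent for $k$ classes must be quadratic in $k$, and that $h$ cannot be replaced by the Radon number.

\begin{proposition}\label{prop:lower}
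\leavevmode
\begin{enumerate}[(1),itemsep=0pt]
\item Every connected graph has edge lengths under which its halfspaces shatter $h$ vertices.
\item For all $k\ge2$ and $L\ge1$, some weighted graph with $h=k$ and $n=k+\binom k2L$ has at least $(L+1)^{\binom k2}$ convex $k$-partitions.
\item For all $m\ge2$, the halfspaces of some unweighted planar graph have at least $m(m-1)$ traces on a set of $m$ vertices.
\item For all $d,L\ge2$, some weighted graph with $n=dL$ has $(2L)^d$ halfspaces, while every $2d+1$ of its vertices can be split into two sets with intersecting hulls.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Take connected sets $B_1,\dots,B_h$ forming a clique minor, and enlarge them so that they partition $V$. Give length $1$ to the edges inside a set and length $n$ to all other edges. Two vertices of the same set are at distance less than $n$, and any two vertices are at distance less than $2n$. So a shortest path from $B_i$ to $B_j$ stays in $B_i\cup B_j$, also when $i=j$. Every union of the sets $B_i$ is therefore a halfspace.

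(2) Subdivide each edge of the complete graph on $v_1,\dots,v_k$ with $L$ new vertices. Give length $L$ to the edges incident to some $v_i$, and length $1$ to the others. Color $v_i$ with $i$. On the path from $v_i$ to $v_j$, switch from color $i$ to color $j$ at any one of the $L+1$ edges. Two vertices of color $i$ are joined within their class by a path of length at most $4L-2$. Any other path between them has at least four edges of length $L$. So all classes are convex.

(3) Take $m$ points in general position in the plane. Lines cut off $m(m-1)$ nonempty proper subsets of them. Choose finitely many lines that avoid the points and realize all these subsets. Let $G$ be the planar graph whose vertices are the cells of the arrangement, with two cells adjacent if they share an edge. The distance between two cells is the number of lines separating them, so each side of each line is a halfspace. Consider the $m$ cells containing the points.

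(4) Take $d$ disjoint paths with $L$ vertices each and edges of length $1$. Join every two vertices on different paths by an edge of length $L$. A set is convex exactly when it meets each of the $d$ paths in an interval. So a halfspace is given by one of $2L$ prefixes or suffixes on each path. Among any $2d+1$ vertices, three lie on the same path, and the middle one is in the hull of the other two.
\end{proof}

Triangle-free graphs can have arbitrarily large Hadwiger number. So (1) also shows that, on weighted graphs, the clique number does not control the VC-dimension as it does for monophonic halfspaces.

\section{Supervised learning}\label{sec:supervised}

In the last two sections, $\cH$ denotes either $\cH(\C)$ for an efficient graph convexity $\C$, in which case $k=2$, or the space $\cH_k$ for arbitrary edge lengths. A \emph{sample} is a sequence of pairs in $V\times[k]$. ERM asks for a member of $\cH$ that misclassifies as few of these pairs as possible. Halfspace separation is the special case in which $k=2$ and we ask whether the minimum is zero.

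\begin{theorem}[Fixed-parameter ERM]\label{thm:erm}
ERM over $\cH$ can be solved in time $2^{\poly(h,k)}n^{3k^2+O(1)}$ times a polynomial in the sample size. In particular, halfspace separation in every efficient graph convexity takes time $2^{\poly(h)}\poly(n)$.
\end{theorem}

\begin{proof}
List $\cH$ by Theorem~\ref{thm:partitions} or~\ref{thm:main}, and evaluate each member on the sample.
\end{proof}

The same list decides whether $V$ can be partitioned into $k$ nonempty geodesically convex sets, and counts such partitions.

\begin{corollary}[Proper PAC learning]\label{cor:pac}
The algorithm of Theorem~\ref{thm:erm} learns $\cH$ with accuracy $\eps$ and confidence $1-\delta$ from
\[
O\!\left(\frac{\poly(h,k)+k^2\log(1/\eps)+\log(1/\delta)}{\eps}\right)
\]
examples in the realizable setting, and from $O\bigl((\poly(h,k)+\log(1/\delta))/\eps^2\bigr)$ examples in the agnostic setting. For $k=2$, it attains the optimal agnostic sample complexity $\Theta\bigl((d+\log(1/\delta))/\eps^2\bigr)$, where $d$ is the VC-dimension of $\cH$.
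\end{corollary}

\begin{proof}
Consider the error sets $\{(x,y):\sigma(x)\ne y\}$ for $\sigma\in\cH$. They have at most $\pi(m)=2^{\poly(h,k)}m^{5k^2}$ traces on any $m$ examples. For $m\ge8/\eps$, the probability that some consistent hypothesis has error above $\eps$ is at most $2\pi(2m)2^{-\eps m/2}$ \citep{BEHW89}. This gives the realizable bound. The bound on $\pi$ also shows that the error sets have VC-dimension $d'\le\poly(h,k)$, and $d'=d$ when $k=2$. Uniform convergence holds with $O((d'+\log(1/\delta))/\eps^2)$ examples, and for $k=2$ this many examples are necessary \citep[Theorem~6.8]{SB14}.
\end{proof}

\section{Online learning}\label{sec:online}

In the model of \citet{Littlestone88}, an adversary fixes a target in $\cH$ and presents vertices one at a time. The learner predicts the color of each vertex before seeing it, and we count the wrong predictions.

\begin{theorem}[Additive mistake bound]\label{thm:online}
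The space $\cH$ can be learned online with at most $\poly(h,k)+3k^2\log n$ mistakes, in time $2^{\poly(h,k)}n^{3k^2+O(1)}$ per round. For halfspaces, $\poly(h)+5\log n$ mistakes suffice.
\end{theorem}

\begin{proof}
List $\cH$ and run \textsc{Halving}: predict a most common color among the hypotheses that are consistent so far. After a mistake at most half of them remain. So there are at most $\log|\cH|$ mistakes, and Theorems~\ref{thm:partitions} and~\ref{thm:main} give the bounds.
\end{proof}

Both terms are needed. By Proposition~\ref{prop:lower}(1), every graph has edge lengths under which any deterministic learner can be forced to make $h$ mistakes. In the graphs of Proposition~\ref{prop:lower}(2), the adversary can run a separate binary search on each subdivided edge, which forces $\binom k2\lfloor\log(L+1)\rfloor$ mistakes. The coefficient of $\log n$ is therefore optimal up to an absolute constant factor.

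\end{document}
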